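# CONVERGENCE OF LONG-TIME SHAPE DERIVATIVES OF TWO-DIMENSIONAL NAVIER-STOKES FLOW UNDER ARBITRARILY WEAK LOCALIZED RANDOM FORCING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean drag and other smooth time-averaged objectives of two-dimensional no-slip Navier-Stokes flow on a bounded Lipschitz domain $\tau(\Omega_{\rm ref})$ as the time horizon $N$ tends to infinity. The viscosity and the smooth driving force are arbitrary. We add a bounded random force, rough in time, which acts through six fixed profiles in an arbitrarily small disc and may have arbitrarily small amplitude. For every admissible shape, all Fréchet derivatives of the expected time average with respect to $W^{1,\infty}$-deformations converge at the rate $1/N$. No stability, hyperbolicity or uniqueness of the stationary measure is assumed. On an open dense set of shapes, the infinite-horizon objective is $C^\infty$ and the limits are its derivatives. This set contains every shape with a unique stationary measure, and outside it some long-time statistic is discontinuous. We also construct a damped adjoint recursion along a single trajectory. For every admissible shape its output converges, on any separable Hilbert space of deformations, with root mean square error $O(N^{-1/2}\log^3N)$. On the open dense set the limit is the shape gradient of the mean objective in the statistical regime selected by the trajectory. The constants depend on the shape, the data and the noise, and are not explicit.

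**Key words.** shape optimization, method of mappings, Navier-Stokes equations, long-time averages, linear response, adjoint method

**AMS subject classifications.** 76D55, 49Q12, 37L55, 35R60

## 1. Introduction.

In the design of bodies in unsteady flow, the quantity of interest is usually an average over a long time, such as the mean drag. This paper asks whether the shape derivatives of such an average have a limit as the horizon grows, and whether an adjoint method can compute that limit.

On a fixed horizon the method of mappings [19] provides a rigorous theory. For stationary flow, differentiability under Lipschitz deformations of Lipschitz domains is due to Bello, Fernández-Cara, Lemoine and Simon [3], and holomorphy to Cohen, Schwab and Zech [5]. Fischer, Lindemann, M. Ulbrich and S. Ulbrich [8] proved Fréchet differentiability of unsteady flow, and of its mean drag over a fixed interval, for deformations in $W^{1,\infty}\cap W^{1+s,r}$.

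Such results give no control as the horizon grows. If the flow is chaotic, the linearized and adjoint states grow exponentially, and computed gradients of bounded time averages diverge [17]. Ruelle's differentiability theorem [21] and shadowing methods [24] rest on uniform hyperbolicity, which is not available for general Navier-Stokes flows. Without it, long-time averages can be nondifferentiable even for interval maps [2].

Noise can restore differentiability. Hairer and Majda [12] proved first-order parameter differentiability for a class of systems that includes the stochastic Navier-Stokes equations on the torus. Carigi, Kuna and Bröcker [4] studied the response to the deterministic force. These works keep the domain fixed and use a spectral gap, which makes the stationary measure unique. Uniqueness cannot be presupposed when a strong steady force is perturbed by a weak bounded noise, since several flow regimes may coexist and a change of shape may destroy one of them.

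We work in two dimensions, with a bounded noise that acts through six fixed profiles in a small disc. Let $j_N(\tau)$ be the expected mean objective over $(0,N)$. For every viscosity and every nonzero noise amplitude we prove the following.

- At **every** admissible shape, each derivative $j_N^{(k)}(\tau)$ converges at the rate $1/N$ (Theorem 4.1).
- The limit $j_\infty$ is $C^\infty$, with these derivatives, on the open dense set where the number of ergodic stationary measures is locally constant. At any other shape some long-time statistic is discontinuous (Theorem 4.1).
- A damped adjoint recursion along **one** trajectory converges at the Monte Carlo rate up to logarithms. On the open dense set it computes the shape gradient of the regime that the trajectory selects (Theorem 5.2).

To our knowledge these are the first such results on infinite-horizon shape derivatives of Navier-Stokes flow that need no stability or hyperbolicity hypothesis. They say nothing about the zero-noise limit or about three dimensions, and the constants come from compactness arguments.

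The proof rests on two observations. The transition operator is compact on spaces of $C^k$ functions for every $k\ge1$. Moreover, its eigenfunctions with eigenvalues of modulus one have vanishing derivatives of all positive orders on the supports of the stationary measures. The second fact prevents the shape derivatives from growing with $N$, even at shapes where a regime disappears.

Several tools come from earlier work. The hypotheses of Section 3 and the notion of observable noise are modelled on Kuksin, Nersesyan and Shirikyan [16]. Perturbation theory with loss of derivatives follows Keller, Liverani and Gouëzel [15, 11]. For random diffeomorphisms in finite dimensions with nondegenerate bounded noise, Zmarrou and Homburg [25] obtained generic stability of stationary measures and superpolynomial escape times. Mixing under localized noise on a fixed domain is studied in [22, 18] and, for degenerate noise, in [26]; we claim no novelty for mixing itself. Our damping uses the Tikhonov-regularized control of Hairer and Mattingly [13]. Damping a sensitivity and compensating by a likelihood-ratio term is the idea of Ni's path-kernel method [20], proved there for finite-dimensional diffusions on a finite horizon, with a formal passage to infinite time. The use of Bogovskiĭ's operator in spaces of negative order is taken from [8].

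Section 2 formulates the problem. Section 3 proves an abstract differentiability theorem for long-time averages, and Section 4 verifies its assumptions for the Navier-Stokes equations. Section 5 treats the adjoint recursion and the example of the mean drag.

## 2. Shape optimization for the randomly forced Navier-Stokes equations.

### 2.1. Admissible transformations.

Let $\Omega_{\rm ref}\subset\mathbb R^2$ be a bounded connected Lipschitz domain. We fix a viscosity $\nu>0$, a force $f\in C_c^\infty(\mathbb R^2)^2$ and a solenoidal initial state $\tilde v_0\in C_c^\infty(\Omega_{\rm ref})^2$. We also fix an open disc $D$, with centre $x_0$ and radius $r$, whose concentric double satisfies $\overline{2D}\subset\Omega_{\rm ref}$.

Put $U=W^{1,\infty}(\mathbb R^2)^2$. Let $T_{\rm ad}$ be the set of bi-Lipschitz homeomorphisms $\tau\in{\rm id}+U$ of $\mathbb R^2$ for which $\tau(\Omega_{\rm ref})$ is a Lipschitz domain containing $\overline{2D}\cup\operatorname{supp}\tilde v_0$. This set is open by [3, Lem. 3]; see also [8, Lem. 4.1]. Since $h\mapsto h\circ\tau^{-1}$ is an automorphism of $U$, any admissible shape can serve as reference domain. It therefore suffices to prove local statements at $\tau={\rm id}$.

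On a bounded Lipschitz domain $\Omega$, let $H$ and $V$ be the closures of the solenoidal test fields in $L^2$ and $H_0^1$. Let $A$ be the Stokes operator, $V^s=D(A^{s/2})$ and $V^{-s}=(V^s)^*$. Our phase space is
$$\mathcal H=V^{1/2}=[H,V]_{1/2}.$$
Extension by zero and interpolation give $\mathcal H\hookrightarrow H^{1/2}(\mathbb R^2)^2\hookrightarrow L^4$, uniformly for all $\Omega$ in a fixed ball.

### 2.2. The random force.

Choose solenoidal fields $g_1,g_2\in C_c^\infty(2D)^2$ that equal the unit vectors $e_1,e_2$ near $\overline D$. With $\nabla^\perp=(-\partial_2,\partial_1)$, define on $D$
$$\varrho=\big(1-|x-x_0|^2/r^2\big)^{-1},\qquad \chi_j=\varrho^je^{-\varrho},\qquad g_{3+j}=\nabla^\perp\chi_j,\qquad j=0,1,2,3.$$
Extended by zero, $\chi_j$ and $g_{3+j}$ are smooth. For $\eta=(\eta_0,\dots,\eta_6)\in E:=\mathbb R\times L^\infty(0,1)^6$ set
$$F_\eta(t)=\eta_0f+\sum_{i=1}^6\eta_i(t)g_i .$$

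**ASSUMPTION 2.1.** *The random variables $\xi_0,\xi_1,\dots$ are independent, $\xi_0$ is bounded, and $\xi_l$ is uniformly distributed on $[-1,1]$ for $l\ge1$. We put*
$$\eta_0=\xi_0,\qquad(\eta_1,\dots,\eta_6)=\sum_{l\ge1}\xi_l\psi_l,\qquad\psi_l\in L^\infty(0,1)^6,$$
*and require the following.*

1. *The series converges in $L^\infty$ uniformly on $[-1,1]^{\mathbb N}$, and the $\psi_l$ span a dense subspace of $L^2(0,1)^6$.*
2. *Almost surely $\eta$ is observable: if $c_0\in C((0,1))$, $c_1,\dots,c_6\in C^1((0,1))$ and $c_0+\sum_{i=1}^6c_i\eta_i=0$ a.e., then $c_1=\dots=c_6=0$.*

The main case is $\xi_0\equiv1$, where the driving force is steady. The assumption is preserved when all $\psi_l$ are multiplied by any $\sigma>0$.

**REMARK 2.2.** Here is an example. Choose distinct times $t_l\in(0,1)$ and labels $i(l)\in\{1,\dots,6\}$ such that the times carrying each label are dense. Let $\psi_l$ have the single nonzero component $b_l1_{[t_l,1)}$ in position $i(l)$, where $b_l\neq0$ and $\sum|b_l|<\infty$. Condition 1 is clear. For condition 2, the function $c_0+\sum c_i\eta_i$ is right-continuous, so it vanishes everywhere. Its jump at $t_l$ is $b_l\xi_lc_{i(l)}(t_l)$, and almost surely no $\xi_l$ with $l\geq1$ is zero. Hence each $c_i$, $i\ge1$, vanishes on a dense set.

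Let $\xi^0,\xi^1,\dots$ be independent copies of $\xi=(\xi_l)_{l\ge0}$, with corresponding signals $\eta^n$. The state $\tilde v$ is the unique weak solution [23, Ch. III] of
$$\begin{aligned}\partial_t\tilde v-\nu\Delta\tilde v+(\tilde v\cdot\nabla)\tilde v+\nabla\tilde p&=F_{\eta^n}(t-n)&&\text{on }\tau(\Omega_{\rm ref})\times(n,n+1),\\ \operatorname{div}\tilde v=0,\qquad\tilde v|_{\partial\tau(\Omega_{\rm ref})}&=0,&&\tilde v(0)=\tilde v_0 .\end{aligned}\tag{2.1}$$
The states $\tilde v(n)$ form a Markov chain in $H(\tau(\Omega_{\rm ref}))$. We write $m(\tau)$ for the number of its ergodic stationary probability measures.

### 2.3. The objective.

Let $v=\tilde v\circ\tau$ and $\mathcal Y=C([0,1];L^2(\Omega_{\rm ref})^2)\cap L^2(0,1;H_0^1(\Omega_{\rm ref})^2)$.

**ASSUMPTION 2.3.** *The objective over one unit of time is a $C^\infty$ function $\mathcal J:\mathcal Y\times E\times T_{\rm ad}\to\mathbb R$.*

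Since our assertions are local, it suffices to have such a formula near each shape. We set
$$J_n=\mathcal J\big(v(n+\cdot),\eta^n,\tau\big),\qquad j_N(\tau)=\frac1N\sum_{n=0}^{N-1}\mathbb EJ_n .$$

## 3. Differentiability theorem.

In this section $\mathcal H$ is any separable Hilbert space, $V$ is a Banach space compactly embedded in $\mathcal H$, and $\mathcal U$ is an open ball around $0$ in a Banach space $U$. The law of $\xi$ has the compact support $\Xi=\operatorname{supp}\xi_0\times[-1,1]^{\mathbb N}$, on which $\xi\mapsto\eta(\xi)\in E$ is continuous. We write $\xi$ for $\eta(\xi)$ in arguments, and $\partial_l=\partial/\partial\xi_l$.

**ASSUMPTION 3.1.**

1. *The maps $S:\mathcal H\times E\times\mathcal U\to V$, $J:\mathcal H\times E\times\mathcal U\to\mathbb R$ and $u_0:\mathcal U\to\mathcal H$ are $C^\infty$.*
2. *There is a compact convex set $X\subset\mathcal H$ such that $X-X$ spans a dense subspace, $u_0(\mathcal U)\subset X$, and $S(X\times\Xi\times\mathcal U)\subset X$.*
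3. *For each $u\in X$ and $h\in\mathcal U$, the vectors $\partial_lS(u,\xi,h)$, $l\ge1$, span a dense subspace of $\mathcal H$ for almost every $\xi$.*

Consider the chain $u_{n+1}=S(u_n,\xi^n,h)$ starting at $u_0(h)$, and let $m(h)$ be its number of ergodic stationary measures on $X$. Define
$$P_h\phi(u)=\mathbb E\,\phi(S(u,\xi,h)),\qquad\bar J_h(u)=\mathbb EJ(u,\xi,h),\qquad j_N(h)=\frac1N\sum_{n<N}P_h^n\bar J_h(u_0(h)).$$
We omit $h$ when $h=0$.

**THEOREM 3.2.** *Under Assumption 3.1 the following holds.*

*i) For each $k\ge0$ there is a bounded symmetric $k$-linear form $j^{[k]}$ on $U$ with $\|j_N^{(k)}(0)-j^{[k]}\|\le C_k/N$.*

*ii) For all $k,p\in\mathbb N$ there are $C,\rho>0$ such that, for $\|h\|<\rho$ and all $N$,*
$$\Big|j_N(h)-\sum_{i=0}^k\frac1{i!}j^{[i]}[h,\dots,h]\Big|\le C\Big(\|h\|^{k+1}+\frac1N+N\|h\|^p\Big).\tag{3.1}$$

*iii) We have $m(h)\le m(0)<\infty$ near $0$. If $m$ is constant near $0$, then for each $k$ the limit $j_\infty=\lim j_N$ is $C^k$ near $0$, and $j_\infty^{(k)}(0)=j^{[k]}$.*

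*iv) If $m$ is not constant near $0$, every dense subspace of $C(X)$ contains a function $\phi$ such that, for some $u\in X$, the limit $\lim_N\frac1N\sum_{n<N}P_h^n\phi(u)$ is discontinuous at $h=0$.*

The proof needs three lemmas. Let $\mathcal C^k$ be the completion of $C^\infty(\mathcal H;\mathbb C)$ for the seminorm
$$\|\phi\|_k=\max_{j\le k}\ \sup_{u\in X}\|D^j\phi(u)\|.$$
The fundamental theorem of calculus along $C^1$ curves in $X$ passes to the completion. Thus, if $D^j\phi=0$ on $X$ and $j<k$, then $D^{j+1}\phi(u)$ annihilates $X-u$ and so vanishes. An element of $\mathcal C^k$ is therefore determined by its values on $X$. We obtain dense embeddings $\mathcal C^{k+1}\hookrightarrow\mathcal C^k$. Moreover $\mathcal C^0=C(X)$ by the Stone-Weierstrass theorem, and $\mathcal C^1\hookrightarrow\mathcal C^0$ is compact by the Arzelà-Ascoli theorem.

Each derivative of $S$ and $J$ is bounded near the compact set $X\times\eta(\Xi)\times\{0\}$. The chain rule gives
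$$\|D_h^jP_h\phi\|_k\le C\|\phi\|_{k+j}\tag{3.2}$$
for $h$ near $0$. Here and below, the neighborhood may depend on the orders of differentiation.

**LEMMA 3.3 (Smoothing).** *For $k\ge1$ and $\varepsilon>0$ there are $C,\rho>0$ such that*
$$\|P_h\phi\|_k\le\varepsilon\|\phi\|_k+C\|\phi\|_0\qquad\text{for }\|h\|<\rho .$$

*Proof.* Otherwise, by (3.2), there are $h_n\to0$ and smooth $\phi_n$ with
$$\|\phi_n\|_k=1,\qquad\|\phi_n\|_0\to0,\qquad\|P_{h_n}\phi_n\|_k>\varepsilon.$$
Passing to a subsequence, we find $1\le j\le k$, points $x_n\to x$ in $X$ and unit vectors $a_n^1,\dots,a_n^j$ with
$$|D^jP_{h_n}\phi_n(x_n)[a_n^1,\dots,a_n^j]|\ge\varepsilon.\tag{3.3}$$
Put $S_n=S(x_n,\cdot,h_n)$ and $S_\infty=S(x,\cdot,0)$. We claim that
$$\mathbb E\big[\alpha\,D^i\phi_n(S_n)[Y_1,\dots,Y_i]\big]\to0\tag{3.4}$$
for $0\le i\le k$, $\alpha\in L^\infty(\Xi)$ and $Y_1,\dots,Y_i\in L^\infty(\Xi;\mathcal H)$.

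This is clear for $i=0$. Assume it for $i-1$. Since $\|D^i\phi_n(S_n)\|\le1$, approximation by simple functions reduces (3.4) to constant $Y_2,\dots,Y_i$, with $\alpha Y_1$ ranging over a total subset of $L^1(\Xi;\mathcal H)$.

Such a subset is formed by the functions $\alpha\,\partial_lS_\infty$, where $l\ge1$ and $\alpha$ is a smooth function of finitely many coordinates that vanishes for $\xi_l=\pm1$. Indeed, an element of $L^\infty(\Xi;\mathcal H)$ annihilating them is a.e. orthogonal to all $\partial_lS_\infty$, and so is zero by assumption 3. As $\partial_lS_n\to\partial_lS_\infty$ uniformly, integration by parts in $\xi_l$ gives
$$\mathbb E\big[\alpha D^i\phi_n(S_n)[\partial_lS_\infty,Y_2,\dots,Y_i]\big]=-\mathbb E\big[\partial_l\alpha\,D^{i-1}\phi_n(S_n)[Y_2,\dots,Y_i]\big]+o(1)\to0 .$$
This proves (3.4).

By the chain rule, the derivative in (3.3) is a finite sum of terms $\mathbb E\,D^i\phi_n(S_n)[Y_1^n,\dots,Y_i^n]$. Each $Y_b^n$ is a $u$-derivative of $S$ at $(x_n,\xi,h_n)$ applied to some of the unit vectors. These functions of $\xi$ are equicontinuous and bounded in $V$, so a subsequence converges in $C(\Xi;\mathcal H)$. Now (3.4) contradicts (3.3). ∎

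The lemma applies around every point of $\mathcal U$. Hence each $P_h$ is compact on $\mathcal C^k$ for $k\ge1$. It is also power bounded there: take $\varepsilon=1/2$ and use $\|P_h\phi\|_0\le\|\phi\|_0$.

A nonzero spectral point on $\mathcal C^k$ is an eigenvalue, and so is an eigenvalue on $\mathcal C^1$. The Riesz projections on the two spaces agree by restriction, and their finite-dimensional ranges agree by density. The nonzero spectrum and the generalized eigenspaces are thus independent of $k$.

By power boundedness, the spectrum lies in the closed unit disc, and the finitely many eigenvalues $\lambda$ of $P$ with $|\lambda|=1$ are semisimple. Their projections are
$$Q_\lambda=\lim_N\frac1N\sum_{n<N}\lambda^{-n}P^n.$$
Put $\Pi=Q_1$ and $Q=\sum_\lambda Q_\lambda$. Fix $\theta\in(0,1)$ such that the rest of the spectrum lies in $\{|z|<\theta\}$. Then
$$\|P^n(I-Q)\phi\|_k\le C_k\theta^n\|\phi\|_k\qquad(k\ge1).\tag{3.5}$$

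The $Q_\lambda$ extend to contractions of $C(X)$, and $|Q_\lambda\phi|\le\Pi|\phi|$. Each functional $\phi\mapsto\Pi\phi(u)$ is a stationary probability measure, and each stationary measure is fixed by $\Pi^*$. The ergodic measures are the extreme stationary measures and are mutually singular, hence linearly independent. It follows that $m=\operatorname{rank}\Pi$ and
$$\Pi\phi=\sum_{i=1}^m\mu_i(\phi)\,\pi_i,\qquad\pi_i\in\operatorname{ran}\Pi,\qquad\pi_i\ge0,\qquad\sum_i\pi_i=1,\tag{3.6}$$
where $\mu_1,\dots,\mu_m$ are the ergodic measures. From $\Pi^*\mu_i=\mu_i$ we get $\pi_i=1$ on $\operatorname{supp}\mu_i$, so these supports are disjoint.

The measure $\mu_i$ is the image under $S$ of the product of $\mu_i$ and the law of $\xi$. By continuity and compactness,
$$S(\operatorname{supp}\mu_i\times\Xi)=\operatorname{supp}\mu_i.\tag{3.7}$$
Let $\Lambda=\bigcup_i\operatorname{supp}\mu_i$. All of this applies to $P_h$ as well, and we denote its projection for the eigenvalue $1$ by $\Pi_h$.

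**LEMMA 3.4 (Flatness).** *If $\phi\in C(X)$ vanishes on $\Lambda$, then $Q\phi=0$. If $\phi\in\operatorname{ran}Q$, then $D^k\phi=0$ on $\Lambda$ for every $k\ge1$.*

*Proof.* The first assertion follows from $|Q_\lambda\phi|\le\Pi|\phi|=0$. For the second, let $P\phi=\lambda\phi$ with $|\lambda|=1$. Stationarity gives
$$\int\mathbb E|\phi(S(u,\xi))-\lambda\phi(u)|^2\,d\mu_i(u)=\mu_i\big(P|\phi|^2-|\phi|^2\big)=0 .$$
Thus $\phi(S(u,\xi))$ is independent of $\xi$ for every $u\in\Lambda$.

Suppose that $D^{k-1}\phi(S(u,\xi))$ is independent of $\xi$. Differentiation yields $D^k\phi(S)[\partial_lS,\cdot]=0$ for all $l$. By assumption 3, $D^k\phi(S(u,\xi))=0$ for almost every $\xi$, and by continuity for every $\xi$. Induction on $k$ and (3.7) finish the proof. ∎

Around each eigenvalue $\lambda$ of modulus one choose an open disc $\Delta_\lambda$, such that the closures are disjoint and lie in $\{\theta<|z|<2\}$. Let
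$$\Sigma=\{\theta\le|z|\le2\}\setminus\bigcup_\lambda\Delta_\lambda.$$
We call a family of operators $T_h$ *tame* if for all $j\ge0$ and $k\ge1$ there is $k'$ such that $h\mapsto T_h\in\mathcal L(\mathcal C^{k'},\mathcal C^k)$ is $C^j$ near $0$. Products of tame families are tame. By (3.2) and Taylor's formula, $P_h$ is tame.

**LEMMA 3.5 (Perturbation).** *For each $k\ge1$, the resolvent $R_h(z)=(z-P_h)^{-1}$ is uniformly bounded on $\mathcal C^k$ for $z\in\Sigma$ and $h$ near $0$. It is tame, uniformly in $z$. The projections*
$$Q_{\lambda,h}=\frac1{2\pi i}\oint_{\partial\Delta_\lambda}R_h(z)\,dz$$
*have the following properties.*

*a) $\operatorname{rank}Q_{1,h}\le m(0)$ for $h$ near $0$.*

*b) The family $(P_h-\lambda)Q_{\lambda,h}$ vanishes at $h=0$ together with all its derivatives.*

*Proof.* Suppose that the uniform bound fails. By the Fredholm alternative there are $z_n\to z\in\Sigma$, $h_n\to0$ and $\|\phi_n\|_k=1$ with $\|(z_n-P_{h_n})\phi_n\|_k\to0$. Lemma 3.3 with $\varepsilon=\theta/2$ bounds $\|\phi_n\|_0$ from below. A subsequence therefore converges in $\mathcal C^0$ to some $\phi\ne0$, and $P\phi=z\phi$ by (3.2). Since $(P\phi_n)$ is precompact in $\mathcal C^k$, we have $\phi\in\mathcal C^k$. This contradicts $z\in\Sigma$.

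The identity $R_h-R_{h'}=R_h(P_h-P_{h'})R_{h'}$ and (3.2) show that $R_h$ is Lipschitz in $\mathcal L(\mathcal C^{k+1},\mathcal C^k)$. They also show that it is differentiable in $\mathcal L(\mathcal C^{k+2},\mathcal C^k)$, with
$$D_hR_h=R_h(D_hP_h)R_h.\tag{3.8}$$
Tameness follows from (3.8) by induction on the order of differentiation.

a) Let $\phi\in\operatorname{ran}Q_{1,h}$. Then $\phi=\frac1{2\pi i}\oint_{\partial\Delta_1}z^{-1}R_h(z)P_h\phi\,dz$, so $\|\phi\|_2\le C\|P_h\phi\|_2$. Lemma 3.3 gives $\|\phi\|_2\le C\|\phi\|_0$. If also $\Pi\phi=0$, then
$$\|\phi\|_0=\|(Q_{1,h}-\Pi)\phi\|_0\le C\|h\|\|\phi\|_2\le C\|h\|\|\phi\|_0 .$$
Hence $\Pi$ is injective on $\operatorname{ran}Q_{1,h}$ for small $h$.

b) Let $\mathcal I$ be the space of $\phi\in\bigcap_k\mathcal C^k$ that vanish on $\Lambda$ with all their derivatives. Write $P^{(j)}$ for a $j$-th derivative of $P_h$ at $0$ in fixed directions, $j\ge1$. In every $u$-derivative of $P^{(j)}\phi$, each term contains a factor $D^i\phi(S)$ with $i\ge1$. By (3.7) and Lemma 3.4,
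$$P\mathcal I\subset\mathcal I,\qquad P^{(j)}(\mathcal I+\operatorname{ran}Q)\subset\mathcal I,\qquad Q_\lambda\mathcal I=\{0\}.\tag{3.9}$$

Near $\overline{\Delta_\lambda}$ we have $R(z)=Q_\lambda/(z-\lambda)+G_\lambda(z)$ with $G_\lambda$ holomorphic. On $\mathcal I$, (3.5) gives $G_\lambda(z)=\sum_{n\ge0}z^{-n-1}P^n$, so $G_\lambda(z)\mathcal I\subset\mathcal I$.

By (3.8), each derivative of $R_h(z)$ at $h=0$ is a sum of products
$$R(z)P^{(j_1)}R(z)\cdots P^{(j_s)}R(z).$$
Insert the decomposition of $R(z)$ and apply the product to a smooth function. Any term containing $Q_\lambda$ twice vanishes. Indeed, reading from the right, the factor $P^{(j)}$ following the first $Q_\lambda$ maps into $\mathcal I$, the subsequent factors preserve $\mathcal I$, and the next $Q_\lambda$ annihilates it.

Every derivative of $R_h(z)$ at $0$ thus has at most a simple pole at $\lambda$. The claim follows from
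$$(P_h-\lambda)Q_{\lambda,h}=\frac1{2\pi i}\oint_{\partial\Delta_\lambda}(z-\lambda)R_h(z)\,dz.\qquad∎$$

*Proof of Theorem 3.2.* The functional calculus and a telescoping sum give
$$P_h^n=\sum_\lambda\lambda^nQ_{\lambda,h}+\frac1{2\pi i}\oint_{|z|=\theta}z^nR_h(z)\,dz+\sum_\lambda\sum_{i<n}\lambda^{n-1-i}P_h^i(P_h-\lambda)Q_{\lambda,h}.$$
Average over $n<N$, apply the result to $\bar J_h$ and evaluate at $u_0(h)$. We obtain
$$j_N(h)=\hat\jmath(h)+\frac{a_N(h)}N+r_N(h),\qquad\hat\jmath(h)=Q_{1,h}\bar J_h(u_0(h)).\tag{3.10}$$
Here $r_N$ comes from the double sum, and $a_N$ comes from the operator
$$\sum_{\lambda\ne1}\frac{1-\lambda^N}{1-\lambda}Q_{\lambda,h}+\frac1{2\pi i}\oint_{|z|=\theta}\frac{1-z^N}{1-z}R_h(z)\,dz .$$

For all $j$ and $k$, the maps $h\mapsto\bar J_h\in\mathcal C^k$ and $h\mapsto\delta_{u_0(h)}\in(\mathcal C^{j+1})^*$ are $C^j$ near $0$. Hence $\hat\jmath$ and $a_N$ are bounded in $C^j$ near $0$, uniformly in $N$. Since $P_h$ contracts the supremum norm, Lemma 3.5 b) yields, for every $p$,
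$$|r_N(h)|\le N\sum_\lambda\|(P_h-\lambda)Q_{\lambda,h}\bar J_h\|_0\le C_pN\|h\|^p .$$
In particular all derivatives of $r_N$ vanish at $0$. This proves i) and ii) with $j^{[k]}=\hat\jmath^{(k)}(0)$.

Since $\operatorname{ran}\Pi_h\subset\operatorname{ran}Q_{1,h}$, Lemma 3.5 a) gives $m(h)\le m(0)$. If equality holds, $\Delta_1$ contains no eigenvalue of $P_h$ other than $1$. Then $Q_{1,h}=\Pi_h$ and $j_\infty(h)=\hat\jmath(h)$. This proves iii).

For iv), choose $m(0)$ functions $\phi_a$ in the dense subspace and $m(0)$ points $x_b\in X$ with $\det(\Pi\phi_a(x_b))\ne0$. If all $\Pi_h\phi_a(x_b)$ were continuous at $0$, we would have $m(h)\ge m(0)$ near $0$. By iii), $m$ would be constant there. ∎

## 4. Application to the Navier-Stokes shape optimization problem.

### 4.1. Shape derivatives on long time horizons.

Let $T_{\rm reg}$ be the set of $\tau\in T_{\rm ad}$ near which $m$ is constant.

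**THEOREM 4.1.** *Consider (2.1) with the data of Section 2, and let Assumptions 2.1 and 2.3 hold. Then each $j_N$ is $C^\infty$ on $T_{\rm ad}$, and the following holds.*

*i) For every $\tau\in T_{\rm ad}$ and $k\ge0$ there is a bounded symmetric $k$-linear form $j^{[k]}(\tau)$ on $W^{1,\infty}(\mathbb R^2)^2$ such that*
$$\|j_N^{(k)}(\tau)-j^{[k]}(\tau)\|\le\frac{C(k,\tau)}N\qquad\text{for all }N\ge1 .$$
*With these forms, $j_N(\tau+h)$ satisfies the expansion (3.1).*

*ii) The function $m$ is finite and upper semicontinuous. The set $T_{\rm reg}$ is open and dense in $T_{\rm ad}$ and contains $\{m=1\}$. On $T_{\rm reg}$, the function $j_\infty=\lim j_N$ is $C^\infty$ and $j_\infty^{(k)}=j^{[k]}$.*

*iii) If $\tau\notin T_{\rm reg}$, the long-time mean is discontinuous at $\tau$ for some smooth objective defined near $\tau$ and some initial state whose pullback depends smoothly on the shape.*

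*iv) If $0\in\operatorname{supp}\xi_0$, then $m\equiv1$ and $T_{\rm reg}=T_{\rm ad}$.*

*Proof.* Take the shape under consideration as reference domain. Lemmas 4.4, 4.5 and 4.7 below verify Assumption 3.1 and show that all stationary measures live on $X$. Theorem 3.2 then gives i), the semicontinuity of $m$, and smoothness on $T_{\rm reg}$. In any nonempty open set, $m$ is locally constant at a point where it attains its minimum. This completes ii).

For iii), use Theorem 3.2 iv) with the polynomials in finitely many functionals $(\cdot,a)_{L^2}$, which are dense in $C(X)$. In the notation of Section 4.2, the objective is $\phi(T_hv(0))$ and the pulled-back initial state is $T_h^{-1}u$.

In case iv) we have $0\in\Xi$. By (3.7), each $\operatorname{supp}\mu_i$ is invariant under the unforced time-one map, whose iterates tend to $0$. All these closed supports contain $0$. Since they are disjoint, $m=1$. ∎

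**REMARK 4.2.** Part iv) applies if the driving force is switched off on each unit interval with an arbitrarily small positive probability. By (3.1), the forms $j^{[k]}(\tau)$ remain meaningful outside $T_{\rm reg}$: they describe the perturbed flow on horizons as long as any fixed power of $1/\|h\|$.

### 4.2. A phase space independent of the domain.

Let $\Omega=\Omega_{\rm ref}$ and $\tau={\rm id}+h$ with $h$ small in $U$. For $v\in L^2(\Omega)^2$ define $\operatorname{div}_hv\in H^1(\Omega)^*$ by
$$\langle\operatorname{div}_hv,q\rangle=-\int_\Omega v\cdot\tau'^{-T}\nabla q\,\det\tau'\,dx .$$
This functional annihilates constants. For $v\in H_0^1$, a change of variables shows that it is the function $\operatorname{tr}(v'\tau'^{-1})\det\tau'\in L^2_0$, where $L^2_0$ denotes the functions of mean zero. The kernels of $\operatorname{div}_h$ in $L^2$ and $H_0^1$ are the pullbacks of $H(\tau(\Omega))$ and $V(\tau(\Omega))$.

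Bogovskiĭ's operator $\mathsf B$ is a right inverse of $\operatorname{div}_0$. It is bounded from $L^2_0$ to $H_0^1$, and from the annihilator of the constants in $(H^1)^*$ to $L^2$; see [10] and [8, Lem. 4.10]. Put
$$T_h=I+\mathsf B(\operatorname{div}_h-\operatorname{div}_0).$$
On both $L^2$ and $H_0^1$, this operator is smooth in $h$ and invertible for small $h$. It satisfies $\operatorname{div}_0T_h=\operatorname{div}_h$. Therefore
$$\iota_hu=(T_h^{-1}u)\circ\tau^{-1}$$
maps $H$ and $V$, and by interpolation $\mathcal H$, isomorphically onto the corresponding spaces on $\tau(\Omega)$.

With inner products in $L^2(\tau(\Omega))$, define
$$\begin{aligned}(M_hu,w)&=(\iota_hu,\iota_hw),&\langle A_hu,w\rangle&=(\nabla\iota_hu,\nabla\iota_hw),\\ \langle B_h(u,z),w\rangle&=((\iota_hu\cdot\nabla)\iota_hz,\iota_hw),&(F_{\eta,h},w)&=(F_\eta,\iota_hw).\end{aligned}$$
After transformation to $\Omega$, these expressions involve only $T_h^{-1}$ and the coefficients $\tau'^{-1}$, $\det\tau'$, $f\circ\tau$ and $g_i\circ\tau$. The coefficients are smooth functions of $h$ with values in $L^\infty$. By interpolation, $T_h^{-1}\in\mathcal L(\mathcal H,L^4)$ is smooth as well.

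Consequently $M_h\in\mathcal L(H)$, $A_h\in\mathcal L(V,V^*)$, the bounded bilinear map $B_h:\mathcal H\times V\to\mathcal H^*$, and $F_{\eta,h}\in L^\infty(0,1;H)$ depend smoothly on their parameters. For $u=\iota_h^{-1}\tilde v$, the state equation on $(0,1)$ reads
$$\partial_t(M_hu)+\nu A_hu+B_h(u,u)=F_{\eta,h}.\tag{4.1}$$

Let $Y$ be the space of $u\in C([0,1];\mathcal H)\cap C((0,1];V)$, and $\mathcal Z$ the space of measurable $z:(0,1)\to\mathcal H^*$, with finite norms
$$\|u\|_Y=\sup_t\big(\|u(t)\|_{\mathcal H}+t^{1/4}\|u(t)\|_V\big),\qquad\|z\|_{\mathcal Z}=\operatorname*{ess\,sup}_tt^{1/4}\|z(t)\|_{\mathcal H^*}.$$
Note that $Y\hookrightarrow\mathcal Y$ and $\mathcal Z\hookrightarrow L^2(0,1;V^*)$.

**LEMMA 4.3.** *The solution operator $\mathcal E_h:(a,z)\mapsto u$ of*
$$\partial_t(M_hu)+\nu A_hu=z,\qquad u(0)=a,$$
*belongs to $\mathcal L(\mathcal H\times\mathcal Z,Y)$ and is $C^\infty$ in $h$ near $0$.*

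*Proof.* Complexify the spaces, and let $(M,\mathsf A)$ range over a small ball around $(I,A)$ in $\mathcal L(H)\times\mathcal L(V,V^*)$. For $\zeta\neq0$ with $|\arg\zeta|\le3\pi/4$, equip $V$ with the norm $(|\zeta|\|u\|_H^2+\|u\|_V^2)^{1/2}$. In this norm and its dual, $\zeta+\nu A$ is uniformly invertible, and $\zeta M+\nu\mathsf A$ is a uniformly small perturbation of it.

Thus $\mathsf R(\zeta)=(\zeta M+\nu\mathsf A)^{-1}$ exists and is holomorphic in $(M,\mathsf A)$. The interpolation inequality gives
$$\|\mathsf R(\zeta)\|_{V^{-s'}\to V^s}\le C|\zeta|^{-1+(s+s')/2},\qquad s,s'\in[0,1].$$
Set $\mathsf E(t)=\frac1{2\pi i}\int e^{\zeta t}\mathsf R(\zeta)\,d\zeta$, along the two boundary rays of the sector joined by an arc of radius $1/t$. Then
$$\|\mathsf E(t)\|_{V^{-s'}\to V^s}\le Ct^{-(s+s')/2}.\tag{4.2}$$

For $a\in V$ we have $\mathsf R(\zeta)Ma=\zeta^{-1}(a-\nu\mathsf R(\zeta)\mathsf Aa)$. Hence $\mathsf E(t)M$ is uniformly bounded on $V$, and $\|\mathsf E(t)Ma-a\|_{\mathcal H}\le Ct^{1/4}\|a\|_V$. Interpolating with (4.2) for $s'=0$, and using density for the continuity at $t=0$, we get $\|\mathsf E(\cdot)Ma\|_Y\le C\|a\|_{\mathcal H}$.

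By (4.2) with $s'=1/2$, the integral in
$$u(t)=\mathsf E(t)Ma+\int_0^t\mathsf E(t-s)z(s)\,ds$$
is bounded by $Ct^{1/4}\|z\|_{\mathcal Z}$ in $\mathcal H$ and by $C\|z\|_{\mathcal Z}$ in $V$. This formula therefore defines a bounded family in $\mathcal L(\mathcal H\times\mathcal Z,Y)$. It is holomorphic in $(M,\mathsf A)$ for each fixed $(a,z,t)$, and hence, by Cauchy's estimates, in operator norm.

For $(M,\mathsf A)=(M_h,A_h)$, the map $\iota_h$ turns the formula into Duhamel's formula for the Stokes equations on $\tau(\Omega)$. It thus represents $\mathcal E_h$. ∎

### 4.3. Uniform boundedness of the states.

Let $S(a,\eta,h)=u(1)$, where $u$ is the weak solution of (4.1) with $u(0)=a$. Put $u_0(h)=T_h(\tilde v_0\circ\tau)$, which is smooth in $h$ with values in $V$.

**LEMMA 4.4.** *If $a\in\mathcal H$, then $u\in Y$. For a sufficiently small ball $\mathcal U$ and suitable $R,R'$, the set*
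$$X=\{a\in V:\ \|a\|_H\le R,\ \|a\|_V\le R'\}$$
*satisfies assumption 2 and carries every stationary measure on $H$, for all $h\in\mathcal U$.*

*Proof.* We work on $\tau(\Omega)$. The constants depend only on $\nu$, a bound for the force in $L^\infty(0,1;L^2)$, and a ball containing all the domains. The energy inequality gives
$$\|\tilde v(1)\|_H\le e^{-c}\|\tilde v(0)\|_H+C,\qquad\int_0^1\|\tilde v\|_V^2\,dt\le C(1+\|\tilde v(0)\|_H^2).$$
Test the Galerkin approximations by Stokes eigenfunctions with $A^{1/2}\tilde v$. Since $\mathcal H\hookrightarrow L^4$,
$$\frac12\frac d{dt}\|\tilde v\|_{\mathcal H}^2+\nu\|\tilde v\|_{V^{3/2}}^2\le C\big(1+\|\tilde v\|_{\mathcal H}\|\tilde v\|_V\big)\|\tilde v\|_{V^{3/2}}.$$
Gronwall's lemma bounds $\sup_{[s,1]}\|\tilde v\|_{\mathcal H}$ in terms of $\|\tilde v(s)\|_{\mathcal H}$. With a constant $C'$ depending on this norm, Duhamel's formula yields
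$$\|\tilde v(t)\|_V\le C'(t-s)^{-1/4}+C'\int_s^t(t-t')^{-3/4}\|\tilde v(t')\|_V\,dt'.$$
The singular Gronwall lemma [14, Lem. 7.1.1] gives $\|\tilde v(t)\|_V\le C''(t-s)^{-1/4}$.

For $a\in\mathcal H$ take $s=0$. Then $B_h(u,u)\in\mathcal Z$, and $u\in Y$ by Lemma 4.3. For $a\in H$ choose $s\in(0,1/2)$ with $\|\tilde v(s)\|_V^2\le2\int_0^1\|\tilde v\|_V^2$. This bounds $\|\tilde v(1)\|_V$ in terms of $\|\tilde v(0)\|_H$.

The $L^2$ operator norms of $\iota_h^{\pm1}$ tend to $1$ as $h\to0$. Hence
$$\|S(a,\xi,h)\|_H\le e^{-c/2}\|a\|_H+C$$
for small $h$ and $\xi\in\Xi$. Choose $R$ with $e^{-c/2}R+C<R$, and then $R'$ from the $V$-bound, both so large that $u_0(\mathcal U)\subset X$. The set $X$ is convex, invariant and compact in $\mathcal H$, and it spans $V$. It absorbs each bounded subset of $H$ in finitely many steps, so it carries every stationary measure. ∎

### 4.4. Differentiability of the time-one map.

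Put $J(a,\eta,h)=\mathcal J(T_h^{-1}u,\eta,{\rm id}+h)$.

**LEMMA 4.5.** *The map $(a,\eta,h)\in\mathcal H\times E\times\mathcal U\mapsto u\in Y$ is $C^\infty$. In particular, assumption 1 holds.*

*Proof.* By Lemma 4.4 and uniqueness of weak solutions, $u$ is the unique solution in $Y$ of the smooth equation
$$u=\mathcal E_h\big(a,F_{\eta,h}-B_h(u,u)\big).$$
Its linearization is $I+\mathcal K$, where $\mathcal Kz=\mathcal E_h(0,B_h(u,z)+B_h(z,u))$. Write $n_z(t)=\|z(t)\|_{\mathcal H}+t^{1/4}\|z(t)\|_V$. By (4.2),
$$n_{\mathcal Kz}(t)\le C\|u\|_Y\int_0^tt^{1/4}(t-s)^{-3/4}s^{-1/4}n_z(s)\,ds.$$
Since $e^{-b(t-s)}\le(b(t-s))^{-1/8}$, the operator $\mathcal K$ has norm $O(b^{-1/8})$ for the equivalent norm $\sup_te^{-bt}n_z(t)$. Thus $I+\mathcal K$ is invertible, and the implicit function theorem applies. ∎

### 4.5. Density of the noise derivatives.

We first record the property for which the $\chi_j$ were chosen. In this subsection derivatives $\partial^\alpha$ are spatial.

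**LEMMA 4.6.** *The functions $\partial^\alpha\chi_j$, with $\alpha\in\mathbb N_0^2$ and $0\le j\le3$, span a dense subspace of $L^2(D)$.*

*Proof.* We may assume that $D$ is the unit disc. On functions of $s=|x|^2=1-1/\varrho$ we have $\partial_s=\varrho^2\partial_\varrho$ and $\Delta=4(s\partial_s^2+\partial_s)$. Thus $\Delta$ maps $p(\varrho)e^{-\varrho}$, with $p$ a nonzero polynomial, to a function of the same form whose degree is larger by exactly four. The span therefore contains every $F=\varrho^ne^{-\varrho}$, $n\ge0$. Its complexification contains
$$(\partial_{x_1}+i\partial_{x_2})^kF=2^k(x_1+ix_2)^k\partial_s^kF,\qquad k\ge0.$$

Let the real function $\omega\in L^2(D)$ be orthogonal to the span, and set
$$\omega_k(s)=s^{k/2}\int_0^{2\pi}\omega(\sqrt s\,e^{i\vartheta})e^{ik\vartheta}\,d\vartheta .$$
Then $\int_0^1\omega_k\,\partial_s^kF\,ds=0$. Let $W_k$ be the $k$-fold primitive of $\omega_k$ from $0$. As $F$ is flat at $s=1$, integration by parts gives $\int_0^1W_k\varrho^ne^{-\varrho}\,ds=0$ for all $n$.

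The function $\zeta\mapsto\int_0^1W_ke^{-\zeta\varrho}\,ds$ is holomorphic for $\operatorname{Re}\zeta>0$ and vanishes to infinite order at $1$. Uniqueness of the Laplace transform gives $W_k=0$. Hence all $\omega_k$ vanish, and $\omega=0$. ∎

We shall use three known results.

(F1) On a bounded planar Lipschitz domain, $V^{5/4}\hookrightarrow H^{5/4}\hookrightarrow L^\infty\cap W^{1,8/3}$. See [9, Thm. 1.3] with $p=2$.

(F2) Let $y$ be a mild solution of $\partial_ty+\nu Ay=z$ on an open interval. If $z$ is locally bounded in $V^{-1/2}$, then $y$ is locally Hölder continuous in $V^{5/4}$. If $z$ is locally Hölder continuous in $H$, then $y$ is $C^1$ in $H$. These are standard properties of analytic semigroups [14, Ch. 3].

(F3) Let $\Omega\subset\mathbb R^2$ be open and connected, let $a$ be a locally bounded vector field, and let $b\in C([t_1,t_2];L^q_{\rm loc}(\Omega)^{2\times2})$ with $q>2$. Suppose that $(w,\pi)\in L^2(t_1,t_2;H^1_{\rm loc})\times L^2_{\rm loc}$ solves
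$$\partial_tw-\nu\Delta w+(a\cdot\nabla)w+bw+\nabla\pi=0,\qquad\operatorname{div}w=0.$$
If $w=0$ on $D\times(t_1,t_2)$ for a disc $D\subset\Omega$, then $w=0$. This is the unique continuation theorem of Fabre and Lebeau [7, 6]; see also [1].

**LEMMA 4.7.** *If $a\in X$, $h\in\mathcal U$ and $\eta(\xi)$ is observable, then the vectors $\partial_lS(a,\xi,h)$, $l\ge1$, span a dense subspace of $\mathcal H$. In particular, assumption 3 holds.*

*Proof.* Using $\iota_h$, we work on the physical domain, call it $\Omega$, and drop the tildes.

*Step 1: regularity.* Since $v(0)\in V$ and $v\in Y$, Duhamel's formula gives $v\in L^\infty(0,1;V)$. By (F2), $v$ is locally Hölder continuous in $V^{5/4}$. By (F1), $(v\cdot\nabla)v$ is locally Hölder continuous in $L^2$. Write
$$v=y+\sum_{i=1}^6\zeta_ig_i,\qquad\zeta_i(t)=\int_0^t\eta_i\,ds.$$
As $g_i\in D(A)$, (F2) gives $y\in C^1((0,1);H)\cap C((0,1);V^{5/4})$.

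Let $\ell\in\mathcal H^*$ annihilate all $\partial_lS$. Consider the adjoint problem
$$-\partial_tw-\nu\Delta w-(v\cdot\nabla)w+\sum_{i=1}^2w_i\nabla v_i+\nabla\pi=0,\qquad w(1)=\ell,\tag{4.3}$$
with $w(t)\in V$ for $t<1$. Its lower-order terms are bounded in $\mathcal H^*$ by $C\|w\|_V$. The weighted contraction argument of Lemma 4.5 gives a mild solution $w\in C([0,1];\mathcal H^*)$ with $\sup_t(1-t)^{3/4}\|w(t)\|_V<\infty$.

Applying (F1) and (F2) as before, we get $w\in C^1((0,1);H)\cap C((0,1);V^{5/4})$. The pressure can then be chosen in $C((0,1);L^2_0)$.

Pairing (4.3) with the linearized state equation yields
$$0=\langle\ell,\partial_lS\rangle=\int_0^1\sum_{i=1}^6\psi_{l,i}(t)\,(w(t),g_i)\,dt\qquad\text{for all }l\ge1.$$
Hence $(w(t),g_i)=0$ for all $t$ and $i$.

*Step 2: new orthogonality relations.* For a solenoidal $\phi\in C_c^\infty(\Omega)^2$ put
$$\beta_\phi(w,z)=\int_\Omega w\cdot\big((z\cdot\nabla)\phi+(\phi\cdot\nabla)z\big)\,dx.$$
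This form is bounded on $H\times V$ and, after integration by parts, on $V\times H$. We claim that
$$(w(\cdot),\phi)\equiv0\quad\Longrightarrow\quad\beta_\phi(w(\cdot),g_i)\equiv0\quad(1\le i\le6).\tag{4.4}$$
Indeed, testing (4.3) with $\phi$ gives
$$0=\nu(w,A\phi)+\beta_\phi(w,y)+\sum_i\zeta_i\,\beta_\phi(w,g_i).$$
By Step 1, the first two terms and all $\beta_\phi(w,g_i)$ are $C^1$ in time. Differentiating, we find that $\sum_i\eta_i\beta_\phi(w,g_i)$ agrees a.e. with a continuous function. Observability proves (4.4).

If $\phi$ is supported in $\overline D$, then $\beta_\phi(w,g_i)=(w,\partial_{x_i}\phi)$ for $i=1,2$. Starting from $g_3,\dots,g_6$ and iterating (4.4), we obtain $(w,\nabla^\perp\partial^\alpha\chi_j)\equiv0$ for all $\alpha$ and $j$. By Lemma 4.6, $\operatorname{curl}w=0$ in $D$. Thus $w(t)=\nabla q(t)$ in $D$, with $q(t)$ harmonic.

*Step 3: $w(t)$ is constant on $D$.* Now (4.4) applies to every solenoidal $\phi\in C_c^\infty(D)^2$. Integration by parts gives
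$$\beta_\phi(w,g_i)=-2\int_D\phi\cdot(\nabla^2q)g_i\,dx,$$
so $\operatorname{curl}((\nabla^2q)g_i)=0$ in $D$.

Place the origin at $x_0$. Since $g_3=-e^{-\varrho}\nabla^\perp\varrho$ and $g_4=(\varrho-1)g_3$, the equations for $i=3,4$ imply $\nabla^\perp\varrho\cdot(\nabla^2q)\nabla^\perp\varrho=0$. This says $x^\perp\cdot(\nabla^2q)x^\perp=0$. Because $\Delta q=0$, also $x\cdot(\nabla^2q)x=0$. The homogeneous parts $q_n$ of $q$ therefore satisfy $n(n-1)q_n=0$. Hence $q$ is affine, and $w(t)=c(t)$ on $D$ with $c\in C^1((0,1))^2$.

*Step 4: unique continuation.* The field $w-c$ solves the differential equation in (4.3), with pressure $\pi-\dot c\cdot x+c\cdot v$, and vanishes on $D\times(0,1)$. Reverse time and apply (F3) on compact subintervals; the coefficients are admissible by (F1). We obtain $w(t)=c(t)$ on $\Omega$. The boundary condition forces $w(t)=0$, and letting $t\to1$ gives $\ell=0$. ∎

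## 5. An adjoint method for the reduced objective function.

Theorem 4.1 concerns expectations. The usual adjoint along an individual trajectory may still grow exponentially. We now modify it so that one trajectory suffices.

Fix any admissible shape and take it as reference domain. We use $S,J,X$ from Section 4 at $h=0$. For $L\in\mathbb N$ define
$$Z=(\partial_1S,\dots,\partial_LS)\in\mathcal L(\mathbb R^L,\mathcal H),\qquad\alpha=\prod_{l=1}^L\big(1-\xi_l^{2L^2}\big),$$
$$K=(K_1,\dots,K_L)=-\alpha\,(Z^*Z+L^{-1})^{-1}Z^*D_uS,\qquad\kappa=\sum_{l=1}^L\partial_lK_l .$$
The $K_l$ and $\kappa$ are bounded $\mathcal H^*$-valued functions on $X\times\Xi$. For a smooth function $\Psi(u,\xi)$ put
$$\widetilde D\Psi=D_u\Psi+\sum_{l=1}^L(\partial_l\Psi)K_l.$$
Since $K_l$ vanishes for $\xi_l=\pm1$, we have $\mathbb E\,\partial_l(\Psi K_l)=0$. Therefore
$$D_u\,\mathbb E\Psi=\mathbb E\big[\widetilde D\Psi+\Psi\kappa\big].\tag{5.1}$$

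**LEMMA 5.1.** *There is $L_0$ such that $\sup_{u\in X}\mathbb E\|\widetilde DS(u,\xi)\|_{\mathcal L(\mathcal H)}^2\le1/4$ for all $L\ge L_0$.*

*Proof.* With $\mathsf T_L=(I+LZZ^*)^{-1}$ we have
$$\widetilde DS=(1-\alpha)D_uS+\alpha\,\mathsf T_LD_uS .$$
The first term is uniformly small in mean square, because $0\le\alpha\le1$ and $\mathbb E(1-\alpha)\le1/L$.

The operators $\mathsf T_L$ decrease with $L$ and satisfy $0\le\mathsf T_L\le I$ and $Z^*\mathsf T_LZ\le L^{-1}$. By Lemma 4.7 they tend strongly to $0$ for each $u$ and almost every $\xi$. As $D_uS$ is compact,
$$\|\mathsf T_LD_uS\|^2\le q_L:=\|(D_uS)^*\mathsf T_LD_uS\|\downarrow0 .$$
The continuous functions $u\mapsto\mathbb Eq_L$ decrease to $0$. By Dini's theorem they do so uniformly on $X$. ∎

Fix $L\ge L_0$ and a window length $W\geq1$. Run one trajectory up to time $N+W$, and let a subscript $n$ denote evaluation at $(u_n,\xi^n)$. The *damped adjoint* $w_n\in\mathcal H^*$ and the gradient estimate are
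$$w_N=0,\qquad w_n=w_{n+1}\widetilde DS_n+\widetilde DJ_n+(J_n+\dots+J_{n+W})\,\kappa_n,\tag{5.2}$$
$$\hat\gamma_{N,W}=\frac1N\sum_{n<N}\big(D_hJ_n+w_{n+1}D_hS_n\big)\in U^*.\tag{5.3}$$
For $K=0$, (5.2) is the usual adjoint recursion. Each step uses derivatives of order at most two over one unit of time, and one $L\times L$ matrix inversion.

Let $\mathcal G$ be any separable Hilbert space continuously embedded in $U$, for instance $H^3(\mathbb R^2)^2$ or a finite element space. We write $|||\cdot|||$ for the root mean square norm.

**THEOREM 5.2.** *Under the assumptions of Theorem 4.1, fix any $\tau\in T_{\rm ad}$, with ergodic measures $\mu_1,\dots,\mu_m$. There are $\gamma_1,\dots,\gamma_m\in U^*$, a number $\theta\in(0,1)$ and a random index $\mathsf i\in\{1,\dots,m\}$ with the following properties.*

*i) The time average $\frac1N\sum_{n<N}J_n$ converges in mean square to $\mu_{\mathsf i}(\bar J)$.*

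*ii) For $L\ge L_0$ there is $C$ such that, in the norm of $\mathcal G^*$ and for all $N,W\ge1$,*
$$|||\hat\gamma_{N,W}-\gamma_{\mathsf i}|||\le C\big(W^{3/2}N^{-1/2}+\theta^W\big).$$
*For $W=\lceil\log^2N\rceil$ the error is $O(N^{-1/2}\log^3N)$.*

*iii) If $\tau\in T_{\rm reg}$, the ergodic measures $\mu_{i,h}$ of the nearby shapes can be numbered so that*
$$\mu_{i,h}(\bar J_h)=\mu_i(\bar J)+\gamma_ih+O(\|h\|^2).$$
*In particular, if $m(\tau)=1$, then $\gamma_{\mathsf i}=j_\infty'(\tau)$.*

*Proof.* Take $\theta$ from (3.5). Let $G=(I-P+\Pi)^{-1}-\Pi$. This operator is bounded on every $\mathcal C^k$, $k\geq1$, and $I=\Pi+(I-P)G$. Define
$$\gamma(u)=\mathbb E\big[D_hJ+D(G\bar J)(S)\,D_hS\big]\in U^*,\qquad\gamma_i=\mu_i(\gamma).$$
For each $k$ we have $\|\gamma(\cdot)h\|_k\le C_k\|h\|$. Let $\mathbb E_n$ denote conditional expectation given $\xi^0,\dots,\xi^{n-1}$. By Lemma 3.4 and (3.5),
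$$|\mathbb E\phi(u_n)|\le C\theta^n\|\phi\|_1\qquad\text{if }\phi\in\mathcal C^1\text{ vanishes on }\Lambda.\tag{5.4}$$

*Step 1: ergodic averages.* The bounded martingales $\pi_i(u_n)$ from (3.6) converge. Applying (5.4) to $\pi_i(1-\pi_i)$ shows that their limits are indicators $1_{\{\mathsf i=i\}}$, which defines $\mathsf i$. It also gives
$$\mathbb E|\pi_i(u_n)-1_{\{\mathsf i=i\}}|^2=\mathbb E\big[\pi_i(1-\pi_i)(u_n)\big]\le C\theta^n .$$
Apply $G$ to $\gamma(\cdot)h$ for each $h$; this defines a bounded Lipschitz function $G\gamma$ with values in $\mathcal G^*$. Up to a bounded term, $\sum_{n<N}(I-P)G\gamma(u_n)$ is a $\mathcal G^*$-valued martingale with bounded increments. Consequently,
$$|||\tfrac1N\textstyle\sum_{n<N}\gamma(u_n)-\gamma_{\mathsf i}|||\le CN^{-1/2}.\tag{5.5}$$
The same argument applies to $\bar J$. Since $J_n-\bar J(u_n)$ are bounded martingale differences, i) follows.

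*Step 2: fluctuations.* Let $\Gamma_n$ be the $n$-th summand in (5.3), and let $s_n$ be the sum of the last two terms in (5.2). Then $\|s_n\|\le CW$. Solving the recursion gives $\Gamma_n=\sum_{b\ge0}\Gamma_{n,b}$, where $\Gamma_{n,0}=D_hJ_n$,
$$\Gamma_{n,b}=s_{n+b}\,\widetilde DS_{n+b-1}\cdots\widetilde DS_{n+1}\,D_hS_n\qquad(1\le b<N-n),$$
and the remaining terms are zero.

Successive conditioning and Lemma 5.1 yield $|||\Gamma_{n,b}|||\le CW2^{-b}$. Moreover, $\Gamma_{n,b}$ depends only on $\xi^0,\dots,\xi^{n+b+W}$. For fixed $b$, the variables $\Gamma_{n,b}-\mathbb E_n\Gamma_{n,b}$ are therefore orthogonal when their indices $n$ differ by more than $b+W$. Hence
$$|||\tfrac1N\textstyle\sum_{n<N}(\Gamma_n-\mathbb E_n\Gamma_n)|||\le C\sum_{b\ge0}W2^{-b}\Big(\dfrac{b+W+1}N\Big)^{1/2}\le CW^{3/2}N^{-1/2}.\tag{5.6}$$

*Step 3: conditional means.* If $\phi\in\operatorname{ran}Q$ is real, then $\|D\phi\|^2$ belongs to $\mathcal C^1$ and vanishes on $\Lambda$ by Lemma 3.4. Since $\operatorname{ran}Q$ is finite-dimensional, (5.4) gives $|||D\phi(u_n)|||\le C\theta^{n/2}\|\phi\|_1$ on that space. Together with (3.5), we obtain for all $\phi\in\mathcal C^1$
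$$|||DP^W\phi(u_n)|||\le C\big(\theta^W+\theta^{n/2}\big)\|\phi\|_1.\tag{5.7}$$

Put
$$\varphi_W=\sum_{i<W}P^i\bar J=G\bar J+W\Pi\bar J-P^WG\bar J,\qquad d_n=\mathbb E_nw_n-D\varphi_W(u_n).$$
We have $\mathbb E_{n+1}(J_n+\dots+J_{n+W})=J_n+\varphi_W(u_{n+1})$. Take $\mathbb E_n$ in (5.2), and subtract (5.1) for $\Psi=J+\varphi_W\circ S$, whose mean is $\varphi_W+P^W\bar J$. This gives
$$d_n=\mathbb E_n\big[d_{n+1}\widetilde DS_n\big]+DP^W\bar J(u_n).$$
By the conditional Cauchy-Schwarz inequality, Lemma 5.1 and (5.7),
$$|||d_n|||\le\tfrac12|||d_{n+1}|||+C\big(\theta^W+\theta^{n/2}\big),\qquad|||d_N|||\le CW.$$
Thus $\sum_{n\le N}|||d_n|||\le C(W+N\theta^W)$. The formula for $\varphi_W$ also gives
$$|||D(\varphi_W-G\bar J)(u_n)|||\le C\big(\theta^W+W\theta^{n/2}\big).$$
Since
$$\mathbb E_n\Gamma_n-\gamma(u_n)=\mathbb E_n\Big[\big(d_{n+1}+D(\varphi_W-G\bar J)(u_{n+1})\big)D_hS_n\Big],$$
the average of these differences over $n<N$ is $O(\theta^W+W/N)$ in root mean square. With (5.5) and (5.6), this proves ii).

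*Step 4: identification of the limit.* Any stationary probability measure $\mu$ of $P_h$ satisfies
$$\mu(\phi)=\mu(\Pi\phi)+\mu\big((P_h-P)G\phi\big).$$
Apply this first to $\phi=\bar J$ and then to $\phi=\gamma(\cdot)h$, and expand $P_h$ and $\bar J_h$ in $h$. Uniformly in $\mu$,
$$\mu(\bar J_h)=\sum_{i=1}^m\mu(\pi_i)\big(\mu_i(\bar J)+\gamma_ih\big)+O(\|h\|^2).\tag{5.8}$$

If $\tau\in T_{\rm reg}$, then $\Pi_h=Q_{1,h}$ near $0$. The function $h\mapsto\mu_i(\Pi_h\pi_i)$ is thus $C^2$ near $0$ and attains its maximum $1$ at $0$. It is therefore at least $1-C\|h\|^2$.

The measure $\Pi_h^*\mu_i$ is a convex combination of ergodic measures of $P_h$. One of them, which we call $\mu_{i,h}$, must satisfy $\mu_{i,h}(\pi_i)\ge1-C\|h\|^2$. For small $h$ these measures are distinct, because $\sum_i\pi_i=1$. They are thus all the ergodic measures, and (5.8) proves iii). ∎

**REMARK 5.3.** If $m(\tau)>1$, one trajectory sees only one regime. The derivative $j_\infty'$ then also contains the variation of the probabilities with which the regimes are selected. This contribution is covered by Theorem 4.1, but not by (5.3).

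**Example: Mean drag of a body.** Let $\Gamma_B$ be a connected component of $\partial\Omega_{\rm ref}$, representing the surface of a body, and let $e$ be a unit vector. Cutting off a linear stream function gives a solenoidal field $\Theta\in C_c^\infty(\mathbb R^2)^2$ that equals $e$ near $\tau(\Gamma_B)$ and vanishes near the rest of the boundary. The same field serves for all nearby shapes.

As in [8, Sec. 5], the force on the body in the direction $e$, integrated over one unit of time, has the volume form
$$\mathcal J=-\int_{\tau(\Omega_{\rm ref})}\big(\tilde v(1)-\tilde v(0)\big)\cdot\Theta\,dx-\int_0^1\!\!\int_{\tau(\Omega_{\rm ref})}\Big(\nu\nabla\tilde v:\nabla\Theta+\big((\tilde v\cdot\nabla)\tilde v-F_\eta\big)\cdot\Theta\Big)dx\,dt .$$
The pressure does not appear because $\operatorname{div}\Theta=0$, and on solutions the value is independent of $\Theta$. After transformation to $\Omega_{\rm ref}$, this is a continuous polynomial in $(v,\eta)\in\mathcal Y\times E$ whose coefficients depend smoothly on $\tau$. Assumption 2.3 therefore holds near each shape.

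Theorems 4.1 and 5.2 thus apply to the mean drag of a Lipschitz body in the randomly forced flow (2.1), at every viscosity. In the same way they apply to the mean dissipation and the mean enstrophy.
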